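# Information monotonicity and supermartingale risk tolerance in multi-period risk measurement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study concave, monotone, translation-equivariant and version-independent acceptability functionals of bounded processes over a finite number of periods. Such a functional is information monotone if enlarging the filtration never lowers its value. We determine all information-monotone functionals that are additive over independent positions. They are the nested mixtures of entropic functionals whose risk tolerance, a process on an auxiliary probability space, is a supermartingale. The representation is unique after a normalization, and each of these functionals is the optimal value of a concave multi-stage stochastic program. On finite scenario trees the representation persists without information monotonicity, with an arbitrary tolerance process. The supermartingale family also governs the non-additive functionals. For two sums of at most $n$ independent positions taken from a fixed finite set, the least difference in value over all information-monotone functionals equals the least difference over this family, up to $o(n)$. No proper closed subset of its parameter set has this property.

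**Key words:** Acceptability functional, multi-period, information monotonicity, entropic functional, supermartingale, nested distribution, causal coupling

## 1 Introduction

The risk of a cash-flow process depends on its distribution and on the times at which its uncertainty is resolved. Within the axiomatic theory that began with Artzner, Delbaen, Eber and Heath [2], Pflug and Römisch [16] therefore made the filtration $\mathfrak F$ an argument of the acceptability functional $\mathcal A(Y;\mathfrak F)$. To concavity and monotonicity in the process $Y=(Y_1,\dots,Y_T)$ they added monotonicity in $\mathfrak F$. They observed that value functions of stochastic programs have this property and that the nested average value-at-risk does not.

Later work has concentrated on compositions of conditional mappings. Kovacevic and Pflug [11] characterized the information-monotone additive compositions of positively homogeneous mappings and gave a sufficient condition in the nonhomogeneous case. Beiglböck, Pesenti and Sylvestre [5] showed, under relevance and the Fatou property, that time-consistent functionals of the nested distribution are compositions of law-invariant ones. This complements the rigidity theorem of Kupper and Schachermayer [13]. These results do not say how information is traded against value by the class of information-monotone functionals as a whole. If one position has better outcomes and another is resolved earlier, when do all functionals in the class agree on their ranking?

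We answer this question to first order for large pools of independent positions. We also classify the functionals that are additive over independent positions, that is, those that let independent business lines be valued separately. Both answers are built from the conditional entropic mapping with *risk tolerance* $\tau\in(0,\infty)$,

$$\mathcal K_\tau(U|\mathcal F)=-\tau\log\mathbb E(e^{-U/\tau}|\mathcal F).\tag{1}$$

Its limits $\mathcal K_0$ and $\mathcal K_\infty$ are the conditional essential infimum and the conditional expectation.

Take an auxiliary filtered probability space, unrelated to the one that carries $Y$, with expectation $\mathbb M$ and conditional expectations $\mathbb M_t$. Let it carry an adapted $[0,\infty]$-valued process $(\tau_t)$ and a random maturity $\kappa\in\{1,\dots,T\}$. One may think of a population that splits into smaller groups over time, each with its own tolerance. On the product space put

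$$W_T=Y_\kappa,\qquad W_{t-1}=\mathcal K_{\tau_t}(\mathbb M_tW_t\,|\,\mathcal F_{t-1}),\qquad \mathcal E(Y;\mathfrak F)=\mathbb M W_0.\tag{2}$$

For bounded processes and version-independent acceptability functionals (Definition 2.1) we prove the following.

* The additive information-monotone functionals are exactly those of the form (2) in which $(\tau_t)$ is a *supermartingale*. On finite scenario trees every additive functional has the form (2), and information monotonicity is equivalent to the supermartingale property (Theorem 4.2).
* Every additive information-monotone functional is the value of a concave stochastic program in which $\mathfrak F$ enters only through the non-anticipativity constraint (Theorem 2.3).
* If $X^n$ is the sum of $n$ independent copies of $X=(Y;\mathfrak F)$, then
$$\lim_{n\to\infty}\frac1n\inf_{\mathcal A}\big[\mathcal A(X^n)-\mathcal A(X'^n)\big]=\inf_{\mathcal E}\big[\mathcal E(X)-\mathcal E(X')\big].\tag{3}$$
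Here $\mathcal A$ runs through *all* information-monotone functionals, additive or not, and $\mathcal E$ runs through the supermartingale family (Theorem 3.1).

The supermartingale has a simple origin. A rare event in one pool must be matched, without anticipation, by an event in the other pool whose relative entropy is no larger at any date. Entropy left unused in one period can be spent later, because information may be ignored. The tolerances are the Lagrange multipliers of this storable budget, and so they decrease on average.

In the single-period case, mixtures of entropic functionals were characterized by Goovaerts, Kaas, Laeven and Tang [10] and, assuming only monotonicity and additivity, by Mu, Pomatto, Strack and Tamuz [14]. For $T=1$ our representation is the concave case of the latter theorem. We follow these authors in deriving a representation from a comparison theorem. Static comparison theorems for large sums are due to Aubrun and Nechita [3] and Fritz [9].

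The closest result involving information that we know is the classification of conditional entropies on finite alphabets by Rubboli, Haapasalo and Tomamichel [17]. It is proved with preordered semirings, and its exponential averages of mixtures of Rényi entropies have the same shape as (2) with two levels. Our proof is different. It treats any number of periods and arbitrary filtrations, and it uses causal couplings [4] and the method of types [7].

For deterministic tolerances, the link between decreasing tolerance and a preference for early information goes back to Kreps and Porteus [12]. The random risk aversion in [1] is adapted to $\mathfrak F$ and is a different object from our $(\tau_t)$.

We write $\mathcal P(K)$ for the Borel probabilities on $K$ with the weak topology. We use the minimax theorem [8] in the following form. If $K$ is a compact convex subset of a Hausdorff locally convex space, $C$ is convex, and $\Phi:K\times C\to\mathbb R$ is continuous and concave in the first variable and affine in the second, then $\max_K\inf_C\Phi=\inf_C\max_K\Phi$.

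Section 2 constructs the functionals (2) and their stochastic programs. Section 3 proves the comparison theorem. Section 4 gives the representation, its uniqueness and two consequences.

## 2 Acceptability functionals with a tolerance process

The horizon $T$ is fixed. A *position* $X=(Y;\mathfrak F)$ consists of a filtration $\mathfrak F=(\mathcal F_0,\dots,\mathcal F_T)$ with trivial $\mathcal F_0$, on some probability space, and a bounded adapted process $Y$. Put
$$N_T=Y_T,\qquad N_t=\big(Y_t,\operatorname{Law}(N_{t+1}|\mathcal F_t)\big)\quad(1\le t<T),\qquad N_0=\operatorname{Law}(N_1).$$
Then $N_0$ is the *nested distribution* of $X$ [15]. Given a bound on $Y$, each $N_t$ takes values in a compact metric space.

A position is *finite* if $\mathcal F_T$ is finite. We then regard it as a scenario tree, whose sample points are the atoms of $\mathcal F_T$ of positive probability.

The *independent sum* $X\oplus X'$ is the process $Y+Y'$ on the product space with the filtration $(\mathcal F_t\otimes\mathcal F'_t)$. By backward induction, its nested distribution is determined by those of $X$ and $X'$.

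**Definition 2.1** *A real-valued functional $\mathcal A$ on positions is an acceptability functional if it is version-independent, i.e., a function of $N_0$, and has the following properties.*

(MA1) **Translation-equivariance.** $\mathcal A(Y+(c,\dots,c);\mathfrak F)=\mathcal A(Y;\mathfrak F)+c$ *for* $c\in\mathbb R$.

(MA2) **Concavity.** $\mathcal A(\cdot\,;\mathfrak F)$ *is concave.*

(MA3) **Monotonicity.** $\mathcal A(\cdot\,;\mathfrak F)$ *is nondecreasing in the componentwise a.s. order.*

*It is additive if $\mathcal A(X\oplus X')=\mathcal A(X)+\mathcal A(X')$ for all $X,X'$. We denote by $\mathbb A$ the class of acceptability functionals that satisfy*

(MA0) **Information monotonicity.** $\mathcal A(Y;\mathfrak F)\le\mathcal A(Y;\mathfrak F')$ *whenever $\mathcal F_t\subseteq\mathcal F_t'$ for all $t$.*

We use the same terms for functionals defined on finite positions only. The labels are those of [16]. The translation property there implies (MA1), after scaling, whenever the multiples of $(1,\dots,1)$ are available at a positive linear price. For example, the multi-period average value-at-risk divided by $T$ belongs to $\mathbb A$.

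Write $X'\preceq X$ if $\mathcal A(X')\le\mathcal A(X)$ for all $\mathcal A\in\mathbb A$. If $\mathcal A\in\mathbb A$, then $\mathcal A(\cdot\oplus Z)\in\mathbb A$ for each position $Z$. Hence $\preceq$ is preserved by independent sums.

We now give (2) a canonical parametrization. Let $\dagger$ be an isolated point, and define compact metrizable spaces by
$$\Theta_{T+1}=\{\dagger\},\qquad \Theta_t=\{\dagger\}\cup\big([0,\infty]\times\mathcal P(\Theta_{t+1})\big)\quad(2\le t\le T),$$
and $\Theta=\Theta_1=[0,\infty]\times\mathcal P(\Theta_2)$. The *tolerance* $\tau(\theta)$ is the first coordinate of $\theta$, with $\tau(\dagger)=0$. For a position $X$ define $V_t(\theta)$, $\theta\in\Theta_{t+1}$, by

$$V_t(\dagger)=Y_t,\qquad V_{t-1}(\tau,m)=\mathcal K_\tau\Big(\int V_t(\theta)\,m(d\theta)\,\Big|\,\mathcal F_{t-1}\Big).\tag{4}$$

For $\theta\in\Theta$ and $\mu\in\mathcal P(\Theta)$ put
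$$\mathcal E_\theta(X)=V_0(\theta),\qquad \mathcal E_\mu(X)=\int\mathcal E_\theta(X)\,\mu(d\theta).$$

**Proposition 2.2** *Each $\mathcal E_\mu$ is an additive acceptability functional. On uniformly bounded positions it is an upper semicontinuous function of $N_0$. For finite positions, $V_t(\theta)$ is continuous in $\theta$.*

**Proof.** By backward induction, $V_t(\theta)=v_t(\theta,N_t)$, where $v_t$ is jointly Borel, obeys the same bound as $Y$, and is upper semicontinuous in its second argument. Indeed, integration with respect to $m$ preserves upper semicontinuity by Fatou's lemma. So does $\mathcal K_\tau$, by the portmanteau theorem if $\tau>0$, and because $\mathcal K_0=\inf_k\mathcal K_{1/k}$.

Each $\mathcal K_\tau$ is translation-equivariant, concave and monotone. On product spaces it satisfies
$$\mathcal K_\tau(U+U'|\mathcal F\otimes\mathcal F')=\mathcal K_\tau(U|\mathcal F)+\mathcal K_\tau(U'|\mathcal F').$$
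These properties pass through (4). On a finite space, $\mathcal K_\tau(U|\mathcal F)$ is jointly continuous in $\tau\in[0,\infty]$ and $U$, which gives the last assertion. □

Given $\mu$, let $(\theta_1,\dots,\theta_{T+1})$ be the Markov chain that starts with law $\mu$, moves from $(\tau,m)$ to a state drawn from $m$, and is absorbed at $\dagger$. Let $(\mathcal G_t)$ be its natural filtration, $\mathbb M$ its expectation, and $\mathbb M_t=\mathbb M(\cdot|\mathcal G_t)$. The *tolerance process* of $\mu$ is $\tau_t=\tau(\theta_t)$, and the maturity is $\kappa=\max\{t:\theta_t\ne\dagger\}$.

Put $W_t=V_t(\theta_{t+1})$ for $t<\kappa$ and $W_t=Y_\kappa$ for $t\ge\kappa$. Then $W_t$ is $\mathcal F_t\otimes\mathcal G_{t+1}$-measurable, and (4) becomes (2) with $\mathcal E=\mathcal E_\mu$. From now on (2) is always understood in this canonical form.

Call $\dagger$ *admissible*. Call $(\tau,m)$ admissible if $m$ is concentrated on admissible parameters and
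$$\int\tau(\theta)\,m(d\theta)\le\tau .$$
The integral is lower semicontinuous in $m$, so the admissible parameters form compact sets $\Theta_t^*\subseteq\Theta_t$. Put $\Theta^*=\Theta_1^*$. Then $\mu(\Theta^*)=1$ if and only if $\mathbb M_t\tau_{t+1}\le\tau_t$ a.s. for all $t$. This is what we mean by a supermartingale; integrability is not required.

For $0<a<\infty$ let $u_a(y)=a(1-e^{-y/a})$. Let $u_\infty(y)=y$, and let $u_0(y)$ be $0$ for $y\ge0$ and $-\infty$ otherwise. With the convention $\infty\cdot0=0$,

$$u_a(y)=\inf_{w>0}\{wy+a(w\log w-w+1)\}\le y\qquad(0\le a\le\infty),\tag{5}$$

and rational $w$ suffice. The next result combines the optimized certainty equivalent [6] with the classical fact that tolerances add under risk sharing [18].

**Theorem 2.3 (Stochastic program)** *Let $\mu\in\mathcal P(\Theta^*)$. Put $d_t=\tau_t-\mathbb M_t\tau_{t+1}$ if $\tau_t<\infty$, and $d_t=\infty$ otherwise. Then*

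$$\mathcal E_\mu(Y;\mathfrak F)=\max\ \mathbb E\,\mathbb M\Big[x_0+\sum_{t=1}^Tu_{d_t}(\mathbb M_tx_t-x_{t-1})\Big],\tag{6}$$

*where $x_T=Y_\kappa$ and the maximum is over $x_t\in L_1(\mathcal F_t\otimes\mathcal G_{t+1})$, $0\le t<T$. In particular, $\mathcal E_\mu\in\mathbb A$.*

**Proof.** For feasible $x$ put $a_t=\mathbb E\mathbb M\,u_{\tau_{t+1}}(W_t-x_t)\in[-\infty,\infty)$, so that $a_T=0$. Since $d_t+\mathbb M_t\tau_{t+1}=\tau_t$, formula (5) gives

$$u_{d_t}(\mathbb M_tx_t-x_{t-1})+\mathbb M_tu_{\tau_{t+1}}(W_t-x_t)\le u_{\tau_t}(\mathbb M_tW_t-x_{t-1}).\tag{7}$$

For $\mathcal F_{t-1}$-measurable $z$ we have $\mathbb E(u_\tau(U-z)|\mathcal F_{t-1})=u_\tau(\mathcal K_\tau(U|\mathcal F_{t-1})-z)$. By (2), the right side of (7) therefore has expectation $a_{t-1}$. Applying this for $t=T,\dots,1$ bounds the objective in (6) by $\mathbb Mx_0+a_0\le\mathbb MW_0$.

To attain the bound, let $\lambda_t=\tau_{t+1}/\tau_t$ if $0<\tau_t<\infty$ and $\lambda_t=0$ otherwise. Choose
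$$x_0=W_0,\qquad x_t=W_t-\lambda_t(\mathbb M_tW_t-x_{t-1}).$$
This is feasible, because $\mathbb M_t\lambda_t\le1$ and $\lambda_T=0$. If $0<\tau_t<\infty$, equality holds in (7) by the identity $u_{\lambda a}(\lambda y)=\lambda u_a(y)$. Otherwise it holds because $x_t=W_t$ and $d_t=\tau_t$. Since $a_0=0$, (6) follows.

Enlarging $\mathfrak F$ enlarges the feasible set and leaves the objective unchanged. This gives (MA0). □

**Example 2.4** For $\kappa=T$ and constant deterministic tolerance, (2) is the nested entropic functional of [16, Example 4.7] applied to $Y_T$. However, the tolerance need not decrease along every path. For $T=2$, the functional
$$\mathcal K_1\Big(\tfrac12\mathcal K_a(Y_2|\mathcal F_1)+\tfrac12\mathcal K_b(Y_2|\mathcal F_1)\Big)$$
is information monotone if $a+b\le2$, for instance if $a=1/2$ and $b=3/2$. Theorem 4.2 will show that it is not if $a+b>2$.

## 3 Information and large pools

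**Theorem 3.1 (Comparison)** *Let $\mathcal X$ be a finite set of positions, with arbitrary filtrations. There is a sequence $\varepsilon_n\to0$ such that*

$$0\le\inf_{\theta\in\Theta^*}\big[\mathcal E_\theta(X)-\mathcal E_\theta(X')\big]-\inf_{\mathcal A\in\mathbb A}\big[\mathcal A(X)-\mathcal A(X')\big]\le n\varepsilon_n\tag{8}$$

*whenever each of $X$ and $X'$ is an independent sum of at most $n$ members of $\mathcal X$, repetitions allowed.*

In particular (3) holds. If its right side is positive, then from some $n$ onward all functionals in $\mathbb A$ simultaneously prefer $X^n$ to $X'^n$. If it is negative, one functional in $\mathbb A$ prefers $X'^n$ for every $n$.

The first inequality in (8) follows from Theorem 2.3. The second is proved in Sections 3.1–3.3.

### 3.1 Entropy budgets on scenario trees

Let $X$ and $X'$ be finite positions on $(\Omega,\mathbb P)$ and $(\Omega',\mathbb P')$. For a probability $Q$ on $\Omega$, let $H_t(Q)$ be the relative entropy of $Q|_{\mathcal F_t}$ with respect to $\mathbb P|_{\mathcal F_t}$. We use the same symbol on $\Omega'$. Note that $0=H_0\le H_1\le\dots\le H_T$.

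Let $0\le\tau<\infty$, let $U$ be $\mathcal F_t$-measurable, and let $R$ be a probability on $\mathcal F_{t-1}$. The Gibbs variational formula, applied on each atom of $\mathcal F_{t-1}$, and the chain rule for relative entropy give

$$\mathbb E_R\mathcal K_\tau(U|\mathcal F_{t-1})+\tau H_{t-1}(R)=\min\{\mathbb E_QU+\tau H_t(Q):Q|_{\mathcal F_{t-1}}=R\}.\tag{9}$$

A *strategy* is a map $S:\mathcal P(\Omega)\to\mathcal P(\Omega')$ such that, for each $t$, the restriction $S(Q)|_{\mathcal F'_t}$ depends only on $Q|_{\mathcal F_t}$, and $H_t(S(Q))\le H_t(Q)$.

**Proposition 3.2** *If $\mathcal E_\theta(X)\ge\mathcal E_\theta(X')$ for all $\theta\in\Theta^*$, there is a strategy $S$ with $\mathbb E_{S(Q)}Y_t'\le\mathbb E_QY_t$ for all $Q$ and $t$.*

**Proof.** We construct maps $S_t$ from probabilities on $\mathcal F_t$ to probabilities on $\mathcal F'_t$, compatible with restriction, such that $Q'=S_t(Q)$ satisfies

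$$\mathbb E_QV_t(\theta)+\tau(\theta)H_t(Q)\ge\mathbb E_{Q'}V'_t(\theta)+\tau(\theta)H_t(Q')\tag{10}$$

for all $\theta\in\Theta^*_{t+1}$ of finite tolerance. For $t=0$ this is the hypothesis.

Suppose $S_{t-1}$ is given, and fix $Q$ on $\mathcal F_t$. Let $K$ be the compact convex set of extensions of $S_{t-1}(Q|_{\mathcal F_{t-1}})$ to $\mathcal F'_t$. Let $C$ be the convex set of pairs $(\tau,m)\in\Theta_t^*$ with $\tau<\infty$. Put
$$\Phi(Q';\tau,m)=\int\big[\mathbb E_QV_t(\theta)-\mathbb E_{Q'}V'_t(\theta)\big]\,m(d\theta)+\tau\big[H_t(Q)-H_t(Q')\big].$$
By (9) on both trees and (10) at time $t-1$, we have $\max_{Q'\in K}\Phi(Q';\tau,m)\ge0$ for every $(\tau,m)\in C$. The minimax theorem gives one $Q'\in K$ with $\Phi(Q';\cdot)\ge0$ on $C$. Set $S_t(Q)=Q'$.

The choice $(\tau(\theta),\delta_\theta)\in C$ yields (10) at time $t$. For $\theta=\dagger$ this reads $\mathbb E_{Q'}Y_t'\le\mathbb E_QY_t$. The choice $(\tau,\delta_\dagger)$ with $\tau\to\infty$ yields $H_t(Q')\le H_t(Q)$. Thus $S=S_T$ has the required properties. □

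### 3.2 Causal simulation

A probability kernel $\Lambda$ from $\Omega$ to $\Omega'$ is called *causal* if, for every $t$ and every atom $b$ of $\mathcal F'_t$, the function $\Lambda(\cdot,b)$ is $\mathcal F_t$-measurable and has mean $\mathbb P'(b)$.

For $\omega\in\Omega^n$ let $Q_\omega\in\mathcal P(\Omega)$ be the empirical distribution, and similarly on $\Omega'^n$. Product measures and product σ-fields carry the superscript $n$, and $\|\cdot\|$ is the $\ell_1$-norm.

The next result realizes any strategy by a causal kernel. The output must have exactly the law $\mathbb P'^n$, and the estimate must hold for every $\omega$, because an acceptability functional may react to events of arbitrarily small probability.

**Proposition 3.3 (Simulation)** *For every strategy $S$ there is a constant $C$ such that, for each $n$, some causal kernel $\Lambda$ from $\Omega^n$ to $\Omega'^n$ satisfies*

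$$\int\|Q_{\omega'}-S(Q_\omega)\|\,\Lambda(\omega,d\omega')\le Cn^{-1/7}\qquad\text{for all }\omega\in\Omega^n.\tag{11}$$

**Proof.** For finitely many $n$ we may take $\Lambda(\omega,\cdot)=\mathbb P'^n$, so assume that $n$ is large. Let $p$ be the smallest point mass of $\mathbb P'$, and put $\eta=n^{-1/7}<1/2$ and $\delta=2p^2\eta^2$.

*Step 1: a strategy with slack.* Given $Q$, let $(Z_t)$ be the density process of $S(Q)$ with respect to $\mathbb P'$, and let $k=\max\{t:H_t(Q)\le\delta\}$. Pinsker's inequality gives $|Z_t-1|\le\eta$ for $t\le k$. Define $\tilde S(Q)$ by the density process
$$\tilde Z_t=2\eta+(1-2\eta)\,Z_t/Z_{t\wedge k}.$$
Since $t\wedge k$ depends only on $Q|_{\mathcal F_t}$, so does $\tilde Z_t$. We claim that

$$\|\tilde S(Q)-S(Q)\|\le5\eta,\qquad
\begin{cases}\tilde Z_t=1&\text{if }H_t(Q)\le\delta,\\ H_t(\tilde S(Q))\le(1-\eta)H_t(Q)&\text{if }H_t(Q)>\delta.\end{cases}\tag{12}$$

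The norm bound follows from $\mathbb E'|Z_T-Z_T/Z_k|=\mathbb E'|Z_k-1|\le\eta$ and $\mathbb E'|\tilde Z_T-Z_T/Z_k|\le4\eta$. The case $t\le k$ is clear.

For $t>k$ put $h=\mathbb E'\big((Z_t/Z_k)\log(Z_t/Z_k)\,|\,\mathcal F'_k\big)\ge0$. The chain rule gives
$$(1-\eta)\mathbb E'h\le\mathbb E'(Z_kh)\le H_t(S(Q))\le H_t(Q).$$
Convexity of the entropy gives $H_t(\tilde S(Q))\le(1-2\eta)\mathbb E'h$. Since $1-2\eta\le(1-\eta)^2$, (12) follows.

*Step 2: a kernel with a small defect.* For $\omega\in\Omega^n$ let $R_\omega=\tilde S(Q_\omega)^n$, and let $L_s^\omega$ be its density with respect to $\mathbb P'^n$ on $\mathcal F_s'^n$. Put
$$G_t^\omega=\big\{\log L_s^\omega\le n(1-\eta/2)H_s(Q_\omega)\text{ for all }s\le t\big\}\in\mathcal F_t'^n,$$
and for an atom $b$ of $\mathcal F_t'^n$ put
$$\rho_t(\omega,b)=(1-\eta)R_\omega(b\cap G_t^\omega).$$
Then $\rho_t(\cdot,b)$ is $\mathcal F_t^n$-measurable, and $\sum_{b\subseteq a}\rho_t(\omega,b)\le\rho_{t-1}(\omega,a)$ for each atom $a$ of $\mathcal F_{t-1}'^n$.

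We first bound the missing mass. If $H_s(Q_\omega)\le\delta$, the condition at time $s$ holds everywhere. Otherwise, by (12), the threshold exceeds the $R_\omega$-mean of $\log L_s^\omega$ by at least $n\eta\delta/2$. The variance is at most $nv$, where $v=\max_{0\le z\le1/p}z\log^2z$. By Chebyshev's inequality the condition fails with $R_\omega$-probability at most $4v/(n\eta^2\delta^2)=v\eta/p^4$. Hence $\rho_T(\omega,\cdot)$ has mass at least $1-(1+Tv/p^4)\eta$ for every $\omega$.

Next we bound the mean of $\rho_t(\cdot,b)$. The restriction $Q_\omega|_{\mathcal F_t}$ has at most $(n+1)^{|\Omega|}$ possible values, and a value $q$ has $\mathbb P^n$-probability at most $e^{-nH_t(q)}$ [7, Section 11.1]. If $H_t(q)\le\delta$, then $\rho_t(\omega,b)\le(1-\eta)\mathbb P'^n(b)$. In all cases $\rho_t(\omega,b)\le(1-\eta)\mathbb P'^n(b)e^{n(1-\eta/2)H_t(q)}$. Therefore
$$\mathbb E\rho_t(\cdot,b)\le(1-\eta)\,\mathbb P'^n(b)\big[1+(n+1)^{|\Omega|}e^{-n\eta\delta/2}\big]\le\mathbb P'^n(b)$$
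for large $n$, since $n\eta\delta/2=p^2n^{4/7}$.

*Step 3: completion.* We define $\Lambda$ successively on the atoms of $\mathcal F_t'^n$, so that it is causal and dominates $\rho_t$. Start with $\Lambda(\omega,\Omega'^n)=1$. For an atom $a$ at time $t-1$ and the atoms $b\subseteq a$ at time $t$, put
$$d(\omega)=\Lambda(\omega,a)-\sum_{b\subseteq a}\rho_t(\omega,b)\ge0,\qquad e(b)=\mathbb P'^n(b)-\mathbb E\rho_t(\cdot,b)\ge0.$$
Then $\sum_{b\subseteq a} e(b)=\mathbb Ed$. With the convention $0/0=0$, set
$$\Lambda(\omega,b)=\rho_t(\omega,b)+d(\omega)e(b)/\mathbb Ed .$$
These functions are $\mathcal F_t^n$-measurable, sum to $\Lambda(\omega,a)$, and have means $\mathbb P'^n(b)$. This completes the construction.

The measure $\Lambda(\omega,\cdot)$ is the sum of $\rho_T(\omega,\cdot)\le R_\omega$ and a measure of mass $O(\eta)$, uniformly in $\omega$. Under $R_\omega$, the mean of $\|Q_{\omega'}-\tilde S(Q_\omega)\|$ is at most $\sqrt{|\Omega'|/n}$. Together with (12), this gives (11). □

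Define the *loss* of a causal kernel between finite positions by

$$\ell(\Lambda)=\max_{t,\omega}\Big[\int Y'_t\,d\Lambda(\omega,\cdot)-Y_t(\omega)\Big].\tag{13}$$

A causal kernel is *bicausal* if, under $\mathbb P\otimes\Lambda$, each atom $b$ of $\mathcal F'_t$ has conditional probability $\mathbb P'(b|\mathcal F'_{t-1})$ given $\mathcal F_{t-1}\otimes\mathcal F'_{t-1}$.

**Proposition 3.4** *Let $\mathcal A$ be an acceptability functional on finite positions and let $\Lambda$ be causal. If $\mathcal A$ satisfies (MA0), or if $\Lambda$ is bicausal, then $\mathcal A(X')\le\mathcal A(X)+\ell(\Lambda)$.*

**Proof.** Adjoin to $\Omega$ independent uniform variables $\xi_1,\dots,\xi_T$ on $[0,1)$. Starting from $b_0=\Omega'$, select an atom $b_t\subseteq b_{t-1}$ of $\mathcal F'_t$ by dividing the range of $\xi_t$ into half-open intervals of lengths $\Lambda(\omega,b)/\Lambda(\omega,b_{t-1})$. Given $\omega$, the point $b_T$ has law $\Lambda(\omega,\cdot)$. Thus the process $\tilde Y_t=Y'_t(b_t)$, with the filtration generated by $(b_t)$, is a copy of $X'$.

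Fix $k\in\mathbb N$. Partition $[0,1)$ by all the end points used above and their translates by multiples of $1/k$ modulo $1$. Let $\tilde{\mathcal F}_t$ be the finite σ-field generated by $\mathcal F_t$ and the cells containing $\xi_1,\dots,\xi_t$. By causality, $(b_t)$ is adapted to $\tilde{\mathfrak F}$. Under (MA0) we get
$$\mathcal A(X')\le\mathcal A(\tilde Y;\tilde{\mathfrak F}).$$
If $\Lambda$ is bicausal, the law of $b_t$ given $\tilde{\mathcal F}_{t-1}$ is $\mathbb P'(\cdot|b_{t-1})$. Then $(\tilde Y;\tilde{\mathfrak F})$ has the nested distribution of $X'$, and the two values are equal without (MA0).

Translating each $\xi_t$ by a multiple of $1/k$ preserves the probability and the filtration, and hence the nested distribution. By (MA2), the average $\tilde Y^{(k)}$ of the $k^T$ translates of $\tilde Y$ has value at least $\mathcal A(\tilde Y;\tilde{\mathfrak F})$.

For each $\omega$, $\tilde Y_t$ is a finite linear combination of indicators of boxes in $[0,1)^T$. Therefore $\tilde Y_t^{(k)}\to\int Y_t'\,d\Lambda(\omega,\cdot)$ uniformly as $k\to\infty$. By (MA1) and (MA3),
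$$\mathcal A(X')\le\mathcal A(Y;\tilde{\mathfrak F})+\ell(\Lambda)+o(1).$$
Finally, $(Y;\tilde{\mathfrak F})$ has the nested distribution of $X$. □

We can now settle the case of scenario trees. Let $X,X'$ be finite. After adding a constant to $Y'$, we may assume that $\min_{\Theta^*}[\mathcal E_\theta(X)-\mathcal E_\theta(X')]=0$. Take $S$ from Proposition 3.2 and $\Lambda$ from Proposition 3.3. The payoffs of $X^n$ and $X'^n$ at time $t$ are $n\mathbb E_{Q_\omega}Y_t$ and $n\mathbb E_{Q_{\omega'}}Y'_t$, so $\ell(\Lambda)\le Cn^{6/7}$ with a new constant $C=C(X,X')$. Undoing the shift, Proposition 3.4 gives

$$\mathcal A(X^n)-\mathcal A(X'^n)\ge n\min_{\theta\in\Theta^*}\big[\mathcal E_\theta(X)-\mathcal E_\theta(X')\big]-Cn^{6/7}\tag{14}$$

for every information-monotone acceptability functional on finite positions.

### 3.3 General filtrations

No continuity in the nested distribution is assumed for the members of $\mathbb A$. We therefore approximate in the order $\preceq$.

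**Proposition 3.5 (Approximation)** *For every position $X$, every $\mu\in\mathcal P(\Theta^*)$ and every $\varepsilon>0$, there are finite positions $X^-\preceq X\preceq X^+$ with $|\mathcal E_\mu(X^\pm)-\mathcal E_\mu(X)|\le\varepsilon$.*

**Proof.** Rounding $Y$ down or up to a fine grid, we may assume that it takes finitely many values.

*Lower approximation.* Let $\mathcal H_T=\sigma(Y_T)$. For $1\le t<T$, let $\mathcal H_t$ be the finite σ-field generated by $Y_t$ and the events $\{\mathbb P(B|\mathcal F_t)>0\}$, $B\in\mathcal H_{t+1}$. Let $\mathcal H_0$ be trivial. Choose finite filtrations $\mathfrak F^k$, increasing in $k$, such that $\mathcal H_t\subseteq\mathcal F_t^k\subseteq\mathcal F_t$ and $N_t$ is measurable for $\bigvee_k\mathcal F_t^k$. Then $(Y;\mathfrak F^k)\preceq X$. It suffices to show that the corresponding values $V_t^k(\theta)$ converge to $V_t(\theta)$ in $L_1$ for every admissible $\theta$.

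If $U$ is $\mathcal H_t$-measurable, then $\mathcal K_0(U|\mathcal F_{t-1})$ is the least value of $U$ on the atoms of positive conditional probability. It is $\mathcal H_{t-1}$-measurable, and hence equals $\mathcal K_0(U|\mathcal F^k_{t-1})$. An admissible parameter of tolerance zero is a.s. followed only by parameters of tolerance zero. For these, backward induction thus shows that $V_t^k(\theta)=V_t(\theta)$ and that this variable is $\mathcal H_t$-measurable.

For $\theta=(\tau,m)$ with $\tau>0$ we use backward induction again. The integrals $\int V_t^k\,dm$ converge boundedly in $L_1$ to $\int V_t\,dm$. The conditional expectation that defines $V_{t-1}(\theta)$ is a function of $N_{t-1}$. Martingale convergence therefore gives $V_{t-1}^k(\theta)\to V_{t-1}(\theta)$ in $L_1$.

*Upper approximation.* Let $1\le s<T$, and suppose that $N_{s+1},\dots,N_T$ take finitely many values. This holds for $s=T-1$. Then $\nu=\operatorname{Law}(N_{s+1}|\mathcal F_s)$ takes values in a finite-dimensional simplex. Triangulate the simplex with mesh at most $1/k$, and write $\nu=\sum_v\lambda_v(\nu)v$ in barycentric coordinates. Extend the probability space by a random vertex $\zeta$ with
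$$\mathbb P(\zeta=v\,|\,\mathcal F_T)=\lambda_v(\nu)\,\frac{v(N_{s+1})}{\nu(N_{s+1})}.$$
The right side is $\mathcal F_{s+1}$-measurable. So adjoining $\zeta$ to $\mathcal F_t$ for all $t>s$ changes none of the $N_t$. Adjoining it also to $\mathcal F_s$ gives a position $X_k\succeq X$.

Since $\mathbb P(\zeta=v,N_{s+1}=z\,|\,\mathcal F_s)=\lambda_v(\nu)v(z)$, the new $N_s$ is $(Y_s,\zeta)$. It takes finitely many values and converges uniformly to the old one as $k\to\infty$. The earlier σ-fields are unchanged, so the nested distributions converge too. Proposition 2.2 gives $\mathcal E_\mu(X_k)\le\mathcal E_\mu(X)+\varepsilon/T$ for large $k$.

Repeat this for $s=T-1,\dots,1$. In the end all $N_t$ take finitely many values. Passing to the finite filtration generated by $(N_t)$ does not change the nested distribution, and gives $X^+$. □

**Lemma 3.6** *Let $D:\mathbb N_0^d\to\mathbb R$ be subadditive with $D(0)=0$, and let $g:\mathbb R^d\to\mathbb R$ be Lipschitz and positively homogeneous. If $\limsup_{r\to\infty}D(rc)/r\le g(c)$ for each $c\in\mathbb N_0^d$, then $D(c)\le g(c)+o(\|c\|)$ as $\|c\|\to\infty$.*

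**Proof.** Fix $j\in\mathbb N$ and put $r=\lceil\|c\|/j\rceil$. Componentwise division with remainder gives $c=rc_0+c_1$ with $\|c_0\|\le j$ and $\|c_1\|\le d\|c\|/j$. There are finitely many possible $c_0$, so
$$D(c)\le g(rc_0)+o(\|c\|)+D(c_1)\le g(c)+o(\|c\|)+C\|c\|/j,$$
with $C$ independent of $j$. Let $j\to\infty$. □

**Proof of Theorem 3.1.** We first prove (3) for arbitrary positions $X,X'$. Let $\gamma=\inf_{\Theta^*}[\mathcal E_\theta(X)-\mathcal E_\theta(X')]$. Let $\mathcal C$ be the convex hull of the continuous functions
$$\theta\mapsto\mathcal E_\theta(Z)-\mathcal E_\theta(Z'),\qquad Z,Z'\text{ finite},\quad Z\preceq X,\quad X'\preceq Z'.$$
By Proposition 3.5, $\sup_{f\in\mathcal C}\int f\,d\mu\ge\gamma$ for each $\mu\in\mathcal P(\Theta^*)$. Given $\varepsilon>0$, the minimax theorem provides $f\in\mathcal C$ with $\min_{\Theta^*}f>\gamma-\varepsilon$. We may take its weights rational, with common denominator $j$.

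Forming the corresponding independent sums, we obtain finite positions $Z\preceq X^j$ and $Z'\succeq X'^j$ with $\mathcal E_\theta(Z)-\mathcal E_\theta(Z')\ge j(\gamma-\varepsilon)$ on $\Theta^*$. By (14),
$$\mathcal A(X^{jr})-\mathcal A(X'^{jr})\ge\mathcal A(Z^r)-\mathcal A(Z'^r)\ge jr(\gamma-\varepsilon)-Cr^{6/7}\qquad(\mathcal A\in\mathbb A).$$
By (MA1) and (MA3), adding fewer than $j$ further copies changes the left side by an amount bounded uniformly in $\mathcal A$ and $r$. Together with the first inequality in (8), this proves (3).

Now let $X(a)$ be the independent sum of the members of $\mathcal X$ with multiplicities $a\in\mathbb N_0^{\mathcal X}$. Put
$$D(a,b)=\sup_{\mathcal A\in\mathbb A}\big[\mathcal A(X(b))-\mathcal A(X(a))\big],\qquad g(a,b)=\sup_{\theta\in\Theta^*}\sum_{Z\in\mathcal X}(b_Z-a_Z)\mathcal E_\theta(Z).$$
The function $D$ is subadditive because $\mathbb A$ is stable under $\mathcal A\mapsto\mathcal A(\cdot\oplus Z)$. By (3), Lemma 3.6 applies and gives the second inequality in (8). □

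### 3.4 Comparison without information monotonicity

If (MA0) is dropped, all parameters are needed.

**Proposition 3.7** *For finite positions $X,X'$, uniformly over all acceptability functionals $\mathcal A$ on finite positions,*

$$\mathcal A(X^n)-\mathcal A(X'^n)\ge n\min_{\theta\in\Theta}\big[\mathcal E_\theta(X)-\mathcal E_\theta(X')\big]-o(n).\tag{15}$$

**Proof.** Let $D(X,X')$ be the infimum of the losses (13) of bicausal kernels. Products of bicausal kernels are bicausal, so $D$ is subadditive under independent sums. By Proposition 3.4 it suffices to show that
$$\limsup_nD(X^n,X'^n)/n\le\max_{\theta\in\Theta}\big[\mathcal E_\theta(X')-\mathcal E_\theta(X)\big].$$
We use induction on $T$. After a shift, the right side is zero.

Repeat the step $t=1$ in the proof of Proposition 3.2 with $C=[0,\infty)\times\mathcal P(\Theta_2)$. This set contains every pair $(0,\delta_\theta)$. We obtain a strategy $S$ for the first period alone such that
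$$\mathbb E_{S(Q)}V_1'(\theta)\le\mathbb E_QV_1(\theta)\qquad\text{for all }\theta\in\Theta_2 .$$
Let $\Lambda_1$ be the kernel of Proposition 3.3 for this one-period strategy. It couples the atoms $a$ of $\mathcal F_1^n$ with the atoms $a'$ of $\mathcal F_1'^n$. Let $B$ be a bound for $|Y'|$, and put $\Delta(a,a')=nB\|Q_{a'}-S(Q_a)\|$. Then
$$n\mathbb E_{Q_{a'}}V_1'(\theta)-n\mathbb E_{Q_a}V_1(\theta)\le\Delta(a,a')\qquad(\theta\in\Theta_2).$$
By (11), $\sum_{a'}\Lambda_1(a,a')\Delta(a,a')=o(n)$ uniformly in $a$. For $\theta=\dagger$ this bounds the loss at time 1, and it settles the case $T=1$.

Let $T>1$. The subtrees at $a$ and $a'$ have horizon $T-1$. They are independent sums of $n$ subtrees of $X$ and $X'$, in the proportions $Q_a$ and $Q_{a'}$. By the induction hypothesis, Lemma 3.6 and the last display, they admit a bicausal kernel $\Lambda_{a,a'}$ with loss at most $\Delta(a,a')+o(n)$, uniformly in $a,a'$. The kernel
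$$\Lambda(\omega,\cdot)=\sum_{a'}\Lambda_1(a,a')\Lambda_{a,a'}(\omega,\cdot)\qquad(\omega\in a)$$
is bicausal, and its loss is at most $o(n)$. □

## 4 Representation of additive functionals

Since $\mathcal K_\infty$ is linear, a mixture taken after an infinite tolerance can also be taken before it. This turns out to be the only ambiguity in (2). Call $\dagger$ *reduced*. Call $(\tau,m)$ reduced if $m$ is concentrated on reduced parameters and, in case $\tau=\infty$, is a point mass. The reduced parameters form Borel sets. A measure concentrated on them is also called reduced.

**Proposition 4.1 (Uniqueness)** *(a) For every $\mu\in\mathcal P(\Theta)$ there is a reduced $\tilde\mu\in\mathcal P(\Theta)$ with $\mathcal E_{\tilde\mu}=\mathcal E_\mu$. It gives $\tau_1$ the same law as $\mu$, and $\tilde\mu(\Theta^*)=1$ if and only if $\mu(\Theta^*)=1$.*

*(b) Two reduced measures whose functionals agree on finite positions are equal.*

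**Proof.** (a) Define kernels $r_t$ on $\Theta_t$ backward, with $r_t(\dagger)=\delta_\dagger$. For $\theta=(\tau,m)$ let $\tilde m=\int r_{t+1}\,dm$. If $\tau<\infty$, let $r_t(\theta)$ be the point mass at $(\tau,\tilde m)$. If $\tau=\infty$, let it be the image of $\tilde m$ under $\theta'\mapsto(\infty,\delta_{\theta'})$.

By induction, $r_t(\theta)$ is concentrated on reduced parameters of tolerance $\tau(\theta)$, and $V_{t-1}(\theta)=\int V_{t-1}\,dr_t(\theta)$. Moreover, $r_t(\theta)$ is concentrated on $\Theta_t^*$ exactly when $\theta\in\Theta_t^*$. Take $\tilde\mu=\int r_1\,d\mu$.

(b) Let $\mathcal V_t$ be the set of functions $\theta\mapsto V_{t-1}(\theta)(\omega)$ on $\Theta_t$, for all finite positions and all $\omega$. These functions are continuous. The set $\mathcal V_t$ contains the constants and, by additivity, is closed under addition. We show by backward induction that a finite reduced measure $\mu$ on $\Theta_t$ is determined by the integrals of the functions in $\mathcal V_t$. This is trivial for $t=T+1$.

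Write $\langle m,f\rangle=\int f\,dm$. Take $f_1,\dots,f_k\in\mathcal V_{t+1}$ and positive probabilities $p_1,\dots,p_k$. Attaching the corresponding subtrees to one node shows that

$$(\tau,m)\mapsto\mathcal K_\tau\Big(\sum_ip_i\delta_{\langle m,f_i\rangle}\Big)\tag{16}$$

belongs to $\mathcal V_t$, where $\mathcal K_\tau$ is applied to a law. For $t>1$ its value at $\dagger$ can be chosen freely. So the mass at $\dagger$ is determined, and we remove it.

By the induction hypothesis, the functions $m\mapsto\langle m,f\rangle$, $f\in\mathcal V_{t+1}$, separate reduced measures. We also use the following standard fact. A separating family of continuous functions on a Borel subset of a compact metric space has a countable separating subfamily, and therefore generates the Borel σ-field.

*The part $0<\tau<\infty$.* Let $0\le f\in\mathcal V_{t+1}$. Use (16) with the functions $f,0$ and the probabilities $p,1-p$. Divide by $p$ and let $p\to0$. By dominated convergence,
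$$G(f)=\int u_\tau(\langle m,f\rangle)\,d\mu$$
is determined. So is
$$2G(f+1)-G(f)-G(f+2)=\int_{\{0<\tau<\infty\}}e^{-\langle m,f\rangle/\tau}\,\tau(1-e^{-1/\tau})^2\,d\mu .$$
The functions $e^{-\langle m,f\rangle/\tau}$ form a multiplicative class of bounded functions that contains 1. They separate the reduced points with $0<\tau<\infty$, since $f=1$ identifies $\tau$. The weight $\tau(1-e^{-1/\tau})^2$ is positive and bounded. By the monotone class theorem, $\mu$ is determined on $\{0<\tau<\infty\}$.

*The part $\tau=\infty$.* Subtracting the known part from $G(f)$ leaves $\int f\,d\mu'$, where $\mu'$ is the image of $\mu|_{\{\tau=\infty\}}$ under $(\infty,\delta_{\theta'})\mapsto\theta'$. Adding constants removes the restriction $f\ge0$. The induction hypothesis determines $\mu'$.

*The part $\tau=0$.* Subtracting the known parts from the integral of (16) leaves $\int_{\{\tau=0\}}\min_i\langle m,f_i\rangle\,d\mu$. Replace $f_i$ by $f_i-c_i$ with $c_i\in\mathbb R$, and add a constant function $s$ to the list. The right derivative at $s=0$ is
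$$\mu\{\tau=0,\ \langle m,f_i\rangle>c_i\text{ for all }i\}.$$
These sets form a generating π-system that contains $\{\tau=0\}$. Hence this part is determined as well. □

**Theorem 4.2 (Representation)**

*(a) The additive acceptability functionals on finite positions are exactly the functionals $\mathcal E_\mu$ with $\mu\in\mathcal P(\Theta)$.*

*(b) The functional $\mathcal E_\mu$ is information monotone if and only if the tolerance process of $\mu$ is a supermartingale. It makes no difference whether (MA0) is required on finite positions or on all positions.*

*(c) The additive information-monotone acceptability functionals on all bounded positions are exactly the functionals $\mathcal E_\mu$ whose tolerance process is a supermartingale. Each is the optimal value of the program (6).*

*In (a) and (c), $\mu$ can be chosen reduced and is then unique.*

**Proof.** Sufficiency in all three parts follows from Proposition 2.2 and Theorem 2.3. The last sentence is Proposition 4.1.

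For necessity, let $\mathcal A$ be additive, and let $\Gamma\subseteq\Theta$ be a nonempty closed set such that

$$\mathcal A(X)-\mathcal A(X')\ge\min_{\theta\in\Gamma}\big[\mathcal E_\theta(X)-\mathcal E_\theta(X')\big]\qquad\text{for all finite }X,X'.\tag{17}$$

The continuous functions
$$f(\theta)=\mathcal E_\theta(X)-\mathcal E_\theta(X')-\mathcal A(X)+\mathcal A(X')$$
form an additive group, and each satisfies $\min_\Gamma f\le0$. The same inequality holds for their rational convex combinations and, by continuity, for all convex combinations. The minimax theorem gives $\mu\in\mathcal P(\Gamma)$ with $\int f\,d\mu\le0$ for every $f$ in the group. Replacing $f$ by $-f$ gives equality. Taking $X'=0$, we conclude that *(17) implies $\mathcal A=\mathcal E_\mu$ on finite positions for some $\mu\in\mathcal P(\Gamma)$.*

Divide (15) by $n$ and use additivity. This gives (17) with $\Gamma=\Theta$, and proves (a). If $\mathcal A$ is also information monotone on finite positions, (14) gives (17) with $\Gamma=\Theta^*$.

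In particular, if $\mathcal E_\mu$ is information monotone on finite positions, it agrees there with some $\mathcal E_\nu$, $\nu\in\mathcal P(\Theta^*)$. Proposition 4.1 gives $\tilde\mu=\tilde\nu$, and hence $\mu(\Theta^*)=1$. This proves (b).

For (c), let $\mathcal A\in\mathbb A$ be additive. Choose $\mu\in\mathcal P(\Theta^*)$ with $\mathcal A=\mathcal E_\mu$ on finite positions. For any position $X$ and $\varepsilon>0$, Proposition 3.5 gives
$$\mathcal E_\mu(X)-\varepsilon\le\mathcal A(X^-)\le\mathcal A(X)\le\mathcal A(X^+)\le\mathcal E_\mu(X)+\varepsilon .$$
Thus $\mathcal A=\mathcal E_\mu$. □

Uniqueness also shows that the family of tests in Theorem 3.1 cannot be made smaller.

**Corollary 4.3 (Minimality)** *For every nonempty closed set $\Gamma\subsetneq\Theta^*$ there are finite positions $X,X'$ with*
$$\min_{\theta\in\Gamma}\big[\mathcal E_\theta(X)-\mathcal E_\theta(X')\big]>0>\min_{\theta\in\Theta^*}\big[\mathcal E_\theta(X)-\mathcal E_\theta(X')\big].$$

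**Proof.** Truncating all tolerances in a parameter at level $k$ preserves admissibility. By backward induction, the truncations converge to the parameter as $k\to\infty$. So there is $\theta_0\in\Theta^*\setminus\Gamma$ of finite tolerance. Every admissible parameter of finite tolerance is reduced, because all its later tolerances are a.s. finite.

Suppose that no such $X,X'$ exist. Since constants may be added to $Y$, the functional $\mathcal A=\mathcal E_{\theta_0}$ then satisfies (17). Hence it agrees on finite positions with some $\mathcal E_\mu$, $\mu\in\mathcal P(\Gamma)$. By Proposition 4.1, $\tilde\mu=\delta_{\theta_0}$, so $\tau_1$ is $\mu$-a.s. finite. Thus $\mu$ itself is reduced and equals $\delta_{\theta_0}$, which contradicts $\theta_0\notin\Gamma$. □

For $T\ge2$, the parameters whose tolerance is nonincreasing along almost every path form a proper closed subset of $\Theta^*$. So neither these nor the nested entropic functionals with deterministic nonincreasing tolerances suffice to rank large pools.

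**Example 4.4 (Predictable translation-equivariance)** Let $\mathcal A=\mathcal E_\mu$, and suppose that
$$\mathcal A(Y+Y';\mathfrak F)=\mathcal A(Y;\mathfrak F)+\frac1T\sum_t\mathbb EY'_t$$
for finite positions and predictable $Y'$. Fix $s<t$. Let the filtration reveal a fair sign $\xi$ at time $s$ and nothing else. Take $Y=0$ and $Y'_t=\xi$, with the other components of $Y'$ equal to zero. By (2),
$$0=\mathbb M\,\mathcal K_{\tau_s}\big(\xi\,\mathbb M_s\mathbb 1_{\{\kappa=t\}}\big).$$
Since $\mathcal K_\tau(a\xi)<0$ for $a>0$ and $\tau<\infty$, it follows that $\tau_s=\infty$ a.s. on $\{\kappa>s\}$. The tolerance is therefore infinite before maturity and zero after it. Such a process is a supermartingale, so (MA0) holds automatically.

The only step of (2) that can change the mean is now the step at maturity. With $\mu_t=\mathbb M(\kappa=t,\ \tau_t\in\cdot\,)$ we obtain
$$\mathcal A(Y;\mathfrak F)=\sum_{t=1}^T\mathbb E\int\mathcal K_\tau(Y_t|\mathcal F_{t-1})\,\mu_t(d\tau).$$
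Thus additivity and predictable translation-equivariance force the separable expected conditional form of [16, Section 4.1].

**Remark 4.5** Concavity is used in Proposition 3.4, and we make no claim about nonconcave functionals or unbounded processes. Without (MA0), the representation is proved for finite positions only. The exponent $6/7$ in (14) is not claimed to be optimal.
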